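# One Network, Every Size: Uniform Subgraph Counting with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The counting power of graph neural networks (GNNs) is usually described by treewidth, but that description allows the network to grow with its input. We determine which substructure counts one fixed network can compute on graphs of all sizes. For ReLU networks of order $k$ with sum, mean and max aggregation, a linear combination of homomorphism counts is computable exactly when all its patterns have *pathwidth* at most $k$. If a $p$-vertex pattern violates this condition, every such network has error $\Omega(n^p)$ on infinitely many $n$-vertex graphs. In particular, no fixed order suffices for all trees, although $1$-WL determines their counts. We extend the characterization to subgraph GNNs and to networks with $q$ multiplicative layers, obtaining a strict hierarchy between pathwidth and treewidth. For sum aggregation and patterns that are cores, the same threshold governs approximation within any constant factor.

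## 1 Introduction

Counting substructures is a standard test of the expressive power of GNNs [5, 25]. Subgraph counts are linear combinations of homomorphism counts [6]. Such a combination is determined by the $k$-dimensional Weisfeiler–Leman test ($k$-WL) exactly when all its patterns have treewidth at most $k$ [7, 8, 17, 20].

This theory is *non-uniform*: it provides a different network for each bound on the input size. A trained model has fixed weights, and it can extrapolate exactly only if some single choice of weights is correct at every size. Morris et al. [19, Challenges II.3 and III.4] list uniform expressiveness and extrapolation to larger graphs among the open directions of the field. We address the counting case: **which substructure counts can one fixed GNN compute on all graphs?**

For example, let $s_v$ be the sum of the degrees of the neighbours of $v$. Two rounds of $1$-WL determine both $\sum_v s_v^2$ and $\sum_v s_v^3$. The first counts walks of length four, so a linear network computes it. We show that no ReLU message-passing network computes the second.

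Much of the work on uniform expressiveness concerns logical queries [2, 12, 24]. For numerical functions, there are separations between aggregators, message types and activations [3, 13, 14, 22]. Barceló et al. [3] show that message passing *without* activations computes exactly the affine combinations of walk statistics. To our knowledge, no characterization of the uniformly computable counts was known for ReLU networks, even at order one.

The closest results come from algebraic complexity. Pathwidth governs the size of monotone branching programs for homomorphism polynomials [15]. Dwivedi, Pago and Seppelt [9] show that symmetric skew circuits of polynomial orbit size correspond to patterns of bounded pathwidth. Those circuits cannot compare numbers, and their values are determined by counts of bounded-pathwidth patterns. ReLU networks can compare numbers, and any two graphs separated by $k$-WL are separated by some ReLU network of order $k$. So the usual indistinguishable pairs cannot give our lower bound.

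We instead run the network on blow-ups of a random graph and differentiate its output with respect to the class sizes. As in [13, 22], the output on such a family is described by finitely many algebraic expressions. We show that their derivatives behave like streaming algorithms that can remember only $k$ vertices. The final estimate is a discrepancy argument of the kind used in communication complexity [16]. Partial derivatives are themselves a classical tool for circuit lower bounds [21].

### 1.1 Our Contributions

1. **Exact characterization:** For every order $k$, number of marked roots $r$ and multiplicative depth $q$, we characterize the counts that a fixed piecewise polynomial network can compute (Theorem 4). For ReLU networks without roots, the criterion is pathwidth at most $k$.
2. **A robust lower bound:** The bound covers sum, mean and max aggregation, discontinuous activations, and arbitrary finite-valued structural encodings. It excludes additive error $o(n^p)$ (Theorem 3).
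3. **Hierarchies:** Each multiplicative layer adds counting power. The uniform and non-uniform orders can be arbitrarily far apart, even for unlabelled subgraph counts (Corollaries 2 and 3).
4. **Relative error and identifiers:** With sum aggregation, a core that cannot be counted exactly cannot be counted within a factor $n^{o(1)}$ (Theorem 5). Numbering the vertices brings the required order down to at most treewidth plus one (Theorem 6).

**Outline of the paper:** Section 2 defines the model. Section 3 gives the counting algorithm, and Section 4 proves the matching lower bound. Section 5 states the characterization and its consequences. Section 6 compares architectures, and Section 7 concludes.

## 2 Preliminaries

Graphs are finite and simple, with vertex labels from a fixed finite set $\Lambda$. The unlabelled case is $|\Lambda|=1$. The input graph is $G=(V,E)$, with $n=|V|\ge1$, and $[m]=\{1,\dots,m\}$. Homomorphisms preserve edges and labels, and $\hom(F,G)$ is their number. A *core* is a graph all of whose endomorphisms are automorphisms. Every graph with pairwise distinct labels is a core.

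### 2.1 Graph Parameters

A *tree decomposition* of $F$ assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. Its width is the largest bag size minus one. The *branching depth* of a rooted tree is the largest number of nodes with at least two children on a root-to-leaf path.

**Definition 1.** Let $\mathrm{tw}_q(F)$ be the least width of a rooted tree decomposition of $F$ with branching depth at most $q$. Call $F$ *$(k,r,q)$-easy* if $\mathrm{tw}_q(F-X)\le k$ for some set $X$ of at most $r$ vertices, and *hard* otherwise.

Thus $\mathrm{tw}_0$ is the pathwidth $\mathrm{pw}$, and $\mathrm{tw}_q(F)$ equals the treewidth $\mathrm{tw}(F)$ for large $q$. Subgraphs of easy graphs are easy.

### 2.2 Motif Parameters and Weisfeiler–Leman

A *motif parameter* is a finite sum $f=\sum_F\alpha_F\hom(F,\cdot)$ over pairwise non-isomorphic nonempty graphs. Its *support* is $\{F:\alpha_F\ne0\}$. The number of subgraphs isomorphic to $H$ is a motif parameter. Its support is the *spasm* of $H$, the set of quotients of $H$ by partitions into independent sets of equally labelled vertices [6].

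We index $k$-WL so that $1$-WL is colour refinement. The following known result is used only for comparison.

**Theorem 1** ([7, 8, 17, 20]). *A motif parameter is invariant under $k$-WL equivalence if and only if every graph in its support has treewidth at most $k$.*

### 2.3 Graph Neural Networks

We describe networks in the style of the tensor language of Geerts and Reutter [11]. Fix $k\ge1$ and $r\ge0$. A *feature* of arity $\ell\le k+1$ is a real function $h(G,\rho,v)$ of a graph, a tuple of *roots* $\rho\in V^r$, and a tuple $v\in V^\ell$. Features are built by finitely many of the following steps.

1. **Input.** Take any isomorphism-invariant function whose range, over all graphs, is finite.
2. **Renaming.** From $h$ of arity $\ell$ and a map $\pi:[\ell]\to[\ell']$, form the feature $h(G,\rho,v_{\pi(1)},\dots,v_{\pi(\ell)})$ of arity $\ell'\le k+1$.
3. **Update.** From features of equal arity, form $\varphi(h_1,\dots,h_t)$. There must be a finite set of polynomials, the *pieces*, such that $\varphi$ agrees at every point with one of them. If some piece is not affine, this is a *product update*.
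4. **Aggregation.** Take the sum, mean or maximum of $h(G,\rho,v,u)$, over all $u\in V$ or over the neighbours $u$ of a specified entry of $v$. An empty aggregation gives $0$.

A *network* computes
$$\mathcal N(G)=\varphi\Big(\sum_{\rho\in V^r}h_1(G,\rho),\ \dots,\ \sum_{\rho\in V^r}h_t(G,\rho)\Big),$$
where the $h_i$ have arity zero and $\varphi$ has finitely many affine pieces. It is a *$(k,r,q)$-network* if product updates are nested to depth at most $q$. We call $k$ its *order*. Every feature is isomorphism-invariant.

A network is *plain* if it satisfies three restrictions:

- its inputs are constants or indicators of equality, adjacency and labels;
- its updates are ReLU multilayer perceptrons or products of features;
- all aggregations are sums, and the readout is linear.

Our upper bounds use plain networks, while our main lower bound applies to all networks.

## 3 Counting with a Fixed Network

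A ReLU network cannot multiply arbitrary inputs. It can, however, multiply a count by an indicator.

**Lemma 1.** *Without product updates, a plain network can multiply any feature of arity at most $k$ by $n$. It can also multiply a feature $h$ with $0\le h\le n^p$ by any renaming of a $\{0,1\}$-valued feature $b$ of arity at most $k$.*

*Proof.* To multiply by $n$, add a dummy argument and sum over it. Doing so $p$ times produces $n^p(1-b)$, and $bh=\mathrm{ReLU}(h-n^p(1-b))$. ∎

We combine this with the usual dynamic program on a tree decomposition. Roots are handled as in localized counting [23]: fix pattern vertices at the roots, count the rest of the pattern relative to them, and sum.

**Theorem 2.** *If every graph in the support of $f$ is $(k,r,q)$-easy, then a plain $(k,r,q)$-network computes $f$ on all graphs.*

*Proof.* By linearity, assume $f=\hom(F,\cdot)$, and let $p=|V(F)|$. Enlarge the set $X$ of Definition 1 to size $\min(r,p)$, and send its vertices to the first $|X|$ roots. Let $b_X(\rho)$ indicate that this map is a homomorphism of $F[X]$ and that any unused roots equal $\rho_1$. For $a\notin X$, let $b_a(\rho,u)$ indicate that $u$ has the label of $a$ and is adjacent to the images of the neighbours of $a$ in $X$. These are conjunctions of inputs, so ReLU updates compute them.

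Take a decomposition of $F-X$ witnessing $\mathrm{tw}_q(F-X)\le k$, and put an empty bag above its root. For a node $t$ with bag $B_t$, let $U_t$ consist of the vertices that occur below $t$ but not in $B_t$. We compute a feature $h_t$ with one argument for each vertex of $B_t$. Given the images of $X\cup B_t$, it counts the maps $U_t\to V$ that preserve the labels of $U_t$ and all edges meeting $U_t$.

At a leaf, $h_t=1$. For a child $t'$ of $t$, start from $h_{t'}$ and eliminate the vertices $a\in B_{t'}\setminus B_t$ one at a time, as follows.

1. Multiply by $b_a$.
2. Multiply by the adjacency indicator of each edge of $F$ from $a$ to a vertex of $B_{t'}$ that has not been eliminated.
3. Sum over the argument for $a$.

All values lie in $[0,n^p]$. Lemma 1 therefore implements step 1, and it implements step 2 when $k\ge2$. When $k=1$, step 2 involves at most one edge, and we enforce it by summing over neighbours in step 3.

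The sets of vertices counted by different children are disjoint and have no edges between them. Hence $h_t$ is the product of the children's results. This needs a product update only when $t$ has at least two children, so such updates are nested to depth at most $q$. At the empty root bag, multiply by $b_X$ using Lemma 1 and sum over $\rho$. ∎

**Runtime and space analysis:** The network uses $O(n^{k+r+1})$ arithmetic operations. Root tuples can be processed one at a time, and features of arity $k+1$ can be evaluated on demand. Beyond the input, it suffices to store $O(n^k)$ numbers.

## 4 Theoretical Limits of a Fixed Network

Fix a network, a motif parameter $f$ and an integer $p\ge1$. We work with an auxiliary graph $K$ on $[m]$, where $m$ is large. Throughout this section, constants in $O(\cdot)$ depend only on the network, $f$, $p$ and $\Lambda$. In particular, they do not depend on $m$ or $K$.

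### 4.1 Narrow Functions

Let $T$ be a rooted forest on a set $J\subseteq[p]$. Write $T_j$ for the set consisting of $j$ and its descendants. Let $b(T)$ be the branching depth of the tree obtained by putting an extra node above all roots of $T$. For $j\notin J$, let $j\cdot T$ be the tree obtained by putting $j$ above all roots of $T$. Then
$$b(j\cdot T)=b(T),\qquad b(T^1\sqcup\dots\sqcup T^t)\le1+\max_i b(T^i).\tag{1}$$

Write $\operatorname{aconv}(\mathcal B)$ for the convex hull of $\mathcal B\cup-\mathcal B$.

**Definition 2.** A set $\mathcal D$ of functions $[m]^J\to[-C,C]$ is *$T$-narrow with constant $C$* if the following hold.

- **(N1)** For each $j\in J$ there is a set $\mathcal B_j$ of at most $Cm^k$ functions $[m]^{T_j}\to[-1,1]$ with this property: fixing the coordinates outside $T_j$ in any $D\in\mathcal D$ gives a member of $C\operatorname{aconv}(\mathcal B_j)$.
- **(N2)** Let $i\ne j$, with neither an ancestor of the other. Fixing all other coordinates in any $D\in\mathcal D$ gives a member of $C\operatorname{aconv}\{g(x_i)g'(x_j):|g|,|g'|\le1\}$.

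We say *$T$-narrow* when $C=O(1)$. For $J=\emptyset$, this means a set of numbers of size $O(1)$.

Informally, (N1) says that a subtree receives only $k$ vertices' worth of information from outside. Condition (N2) says that different branches interact only weakly.

**Lemma 2.**

*(a) $T$-narrowness is preserved by taking subsets, by $\operatorname{aconv}$, by scaling by $O(1)$, and by unions and sums of $O(1)$ sets.*

*(b) If $\mathcal D$ is $T$-narrow and $\mathcal D'$ is $T'$-narrow, on disjoint sets of coordinates, then $\{DD':D\in\mathcal D,\ D'\in\mathcal D'\}$ is $(T\sqcup T')$-narrow.*

*(c) Let $\mathcal D$ be $T$-narrow, and let $\mathcal D'$ consist of $O(m^k)$ functions with one further coordinate $x_j$. If fixing $x_j$ in a member of $\mathcal D'$ always gives a member of $\mathcal D$, then $\mathcal D'$ is $(j\cdot T)$-narrow.*

*Proof.* (a) Fixing coordinates is a linear operation. For unions and sums, take the union of the sets $\mathcal B_j$.

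(b) If the free coordinates all belong to one factor, the other factor is a bounded scalar. The remaining case is (N2) with one coordinate in each factor, and then the function is already a bounded product.

(c) Take $\mathcal B_j$ to be $\mathcal D'$, rescaled into $[-1,1]$. Every other condition fixes $x_j$, so it is inherited from $\mathcal D$. ∎

### 4.2 Networks on Blow-ups

Assume that $K$ has minimum degree at least $m/4$. Call $w\in\mathbb Z^m$ *admissible* if all its entries are at least $k+r+1$. The *blow-up* $K[w]$ replaces each vertex $y$ by an independent class of $w_y$ copies with the same label, and each edge by a complete bipartite graph.

The *type* of a tuple in $K[w]$ records the classes of its entries and the equalities among them. Tuples of the same type are related by an automorphism. So, for fixed $w$, every feature is constant on each type.

Let $z$ be the type of a tuple of length at most $k+r$. Write $z+y$ for the type obtained by appending a new vertex of class $y$. For an entry $e$ of the tuple, write $[e]$ for its class and $z+e$ for the type obtained by repeating it. If $g$ takes the value $g_s$ on type $s$, then summing over the appended vertex $u$ gives
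$$\sum_u g=\sum_{y\in[m]}w_y\,g_{z+y}+\sum_e\big(g_{z+e}-g_{z+[e]}\big),\tag{2}$$
where $e$ ranges over the distinct entries.

We consider finite sums $R=\sum_{d\in\mathbb Z}R^{(d)}$ in which $R^{(d)}$ is a rational function of $w$, homogeneous of degree $d$, with no poles in the positive orthant. The components $R^{(d)}$ are unique. Put $w^\circ=(1/m,\dots,1/m)$. For $J\subseteq[p]$, define a function on $[m]^J$ by
$$\partial_JR(x)=\Big(\prod_{j\in J}\frac{\partial}{\partial w_{x_j}}\Big)R\ \Big|_{w=w^\circ}.$$

**Definition 3.** A family $(R_s)_s$ is *$q$-simple* if both of the following hold.

- Its nonzero components have degrees $|d|=O(1)$.
- For each $J\subseteq[p]$ there are $T$-narrow sets $\mathcal D_T$, indexed by the forests $T$ on $J$ with $b(T)\le q$, such that $\partial_JR_s^{(d)}\in\sum_T\mathcal D_T$ for all $s$ and $d$.

**Lemma 3.** *Let $h$ be a feature of the network in which product updates are nested to depth at most $q$. Fix a type $\theta$ of the roots, and let $s$ range over the types of $(\rho,v)$ that extend $\theta$. There is a finite collection of $q$-simple families $(R_s)_s$, called tables, with the following property. For every admissible $w$, some table gives the value of $h$ on every type $s$ in $K[w]$ as $R_s(w)$.*

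The number of tables may depend on $m$. The constants in Definition 3 are the same for all tables and all $\theta$.

*Proof.* We use induction on the construction of $h$. Given $w$, choose a valid table for each feature from which $h$ is built. Each case below makes only finitely many further choices.

*Input.* Use all tables of constants from the finite range of $h$. They are bounded, and their derivatives vanish for $J\ne\emptyset$.

*Renaming and maximum.* The new value on a type is an old value on some type extending $\theta$. The new table therefore consists of entries of the old one.

*Update.* For each $s$, apply to the old entries a piece of $\varphi$ that is valid at $w$ on type $s$. If the pieces are affine, Lemma 2(a) applies. Otherwise the old tables are $(q-1)$-simple. Each new component is a linear combination, with bounded coefficients, of $O(1)$ products of $O(1)$ old components. The Leibniz rule distributes $J$ among the factors of each product. By Lemma 2(a,b) and (1), the new table is $q$-simple.

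*Sum.* A sum over neighbours becomes a sum over $V$ once the summand is set to zero at non-neighbours, and that is an update with affine pieces. So consider a sum over $V$. The new feature has arity at most $k$, and hence only $O(m^k)$ of its types $z$ extend $\theta$. Define its table by (2).

The second sum in (2) is covered by Lemma 2(a). For the first sum, $Q_z=\sum_yw_yR_{z+y}$, we have
$$\partial_JQ_z^{(d)}(x)=\frac1m\sum_y\partial_JR_{z+y}^{(d-1)}(x)+\sum_{j\in J}\partial_{J\setminus j}R_{z+x_j}^{(d-1)}(x_{J\setminus j}).$$
The first term is an average, so Lemma 2(a) applies. For the term with index $j$, fix decompositions $\partial_{J\setminus j}R_s^{(d)}=\sum_TD_{s,d,T}$ as in Definition 3. For each $T$, consider the functions
$$x\mapsto D_{z+x_j,\,d-1,\,T}(x_{J\setminus j}).$$
There are $O(m^k)$ of them, one for each relevant pair $(z,d)$. By Lemma 2(c) they form a $(j\cdot T)$-narrow set, and $b(j\cdot T)\le q$ by (1).

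*Mean.* Let $(S_z)_z$ be the table of the corresponding sum. The new entries are $S_z/L_z$, where $L_z(w)=\sum_ya_{z,y}w_y$ is the number of vertices averaged over. Here $a_{z,y}\in\{0,1\}$ and $L_z(w^\circ)\ge1/4$. We have $(S_z/L_z)^{(d)}=S_z^{(d+1)}/L_z$ and
$$\partial_I(1/L_z)(x)=(-1)^{|I|}\,|I|!\,L_z(w^\circ)^{-|I|-1}\prod_{j\in I}a_{z,x_j}.$$
Up to bounded scalars, the Leibniz rule therefore produces terms
$$\Big(\prod_{j\in I}a_{z,x_j}\Big)D_{z,d+1,T}(x_{J\setminus I}),$$
where the functions $D_{z,d+1,T}$ decompose $\partial_{J\setminus I}S_z^{(d+1)}$. Attach the factors $a_{z,x_j}$ one at a time. At each stage there are $O(m^k)$ functions, and fixing the newest coordinate gives zero or a function from the previous stage. So Lemma 2(c) applies at each stage, and the branching depth does not change. ∎

### 4.3 Narrow Functions Do Not Correlate with Hard Patterns

Put $\sigma(a,y)=1$ if $ay\in E(K)$, and $\sigma(a,y)=-1$ otherwise. Let $\delta=m^{-1/3}$. All expectations are uniform. For each large multiple $m$ of $|\Lambda|$, choose $K$ with equally many vertices of each label such that
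$$\Big|\mathbb E_y\prod_{a\in S}\sigma(a,y)\Big|\le\delta\qquad\text{for all }S\subseteq[m]\text{ with }1\le|S|\le2p.\tag{3}$$

A uniformly random edge set works. The terms with $y\notin S$ are independent uniform signs. By Hoeffding's inequality, their sum exceeds $m^{2/3}/2$ in absolute value with probability at most $2e^{-m^{1/3}/8}$. There are at most $m^{2p}$ sets $S$, and the terms with $y\in S$ contribute at most $2p$.

The case $|S|=1$ of (3) gives minimum degree at least $m/4$. The case $|S|=2$ and Cauchy–Schwarz give, for all $g,g':[m]\to[-1,1]$,
$$\big|\mathbb E_{a,y}\,\sigma(a,y)g(a)g'(y)\big|\le\sqrt{\delta+1/m}=O(m^{-1/6}).\tag{4}$$

For a graph $H$ on $J\subseteq[p]$, let $\chi_H(x)=\prod_{ij\in E(H)}\sigma(x_i,x_j)$.

**Lemma 4.** *Suppose that $\mathrm{tw}_q(H)>k$. Let $T$ be a forest on $J$ with $b(T)\le q$, and let $D$ belong to a $T$-narrow set. For all $g_j:[m]\to[-1,1]$,*
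$$\Big|\mathbb E_x\,D(x)\chi_H(x)\prod_{j\in J}g_j(x_j)\Big|=O(m^{-1/6}).$$

*Proof. Case 1: for some edge $ij$ of $H$, neither end is an ancestor of the other.* Fix all other coordinates. Then $\chi_H\prod g_j$ has the form $\sigma(x_i,x_j)g(x_i)g'(x_j)$ with $|g|,|g'|\le1$. Apply (N2) and (4).

*Case 2: every edge joins a vertex to one of its ancestors.* Let $A_j$ be the set of vertices outside $T_j$ with a neighbour in $T_j$. All of them are ancestors of $j$. Give node $j$ the bag $\{j\}\cup A_j$, and put an empty bag above the roots of $T$.

Each edge lies in the bag of its lower end. If $a\in A_j$, then $a$ lies in every bag on the path from $j$ up to $a$. So this is a tree decomposition of $H$ with branching depth at most $q$. Hence some $j$ has $|A_j|\ge k+1$. Write $A=A_j$, $U=T_j$ and $\ell=|A|$.

For $a\in[m]^A$ and $y\in[m]^U$, put
$$\psi_a(y)=\prod_{st\in E(H),\ s\in A,\ t\in U}\sigma(a_s,y_t).$$
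Fix the coordinates outside $U$, with $x_A=a$. Then $\chi_H\prod g_j$ equals $\psi_a\gamma$ times a scalar in $[-1,1]$, where $\gamma:[m]^U\to[-1,1]$ does not depend on the fixed coordinates. By (N1), the quantity in the lemma is at most
$$C\ \mathbb E_a\max_{\beta\in\mathcal B_j}|\langle\psi_a,\gamma\beta\rangle|,\tag{5}$$
where the inner product is the average over $[m]^U$.

Let $a,a'$ be injective tuples with different images. Choose $s\in A$ with $a_s$ outside the image of $a'$, and a neighbour $t\in U$ of $s$. The function $\psi_a\psi_{a'}$ factors over the coordinates in $U$. After cancelling squares, its factor at $t$ is $\prod_{c\in S}\sigma(c,y_t)$ with $a_s\in S$ and $|S|\le2p$. By (3), $|\langle\psi_a,\psi_{a'}\rangle|\le\delta$.

Fix $\beta$. Suppose that $M$ injective tuples with pairwise different images satisfy $|\langle\psi_a,\gamma\beta\rangle|\ge\sqrt{2\delta}$. With suitable signs, Cauchy–Schwarz gives
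$$2\delta M^2\le\Big\|\sum_a\pm\psi_a\Big\|^2\le M+\delta M^2,$$
so $M\le1/\delta$. Thus at most $\ell!/\delta$ injective tuples reach this threshold for each $\beta$. The non-injective tuples form a fraction at most $\ell^2/m$ of all tuples. Since $\ell\ge k+1$, the expectation in (5) is at most
$$\sqrt{2\delta}+\frac{\ell^2}{m}+\frac{Cm^k\,\ell!}{\delta\,m^\ell}=O(m^{-1/6}).\qquad∎$$

### 4.4 The Lower Bound

**Theorem 3.** *Suppose that the support of $f$ contains a $(k,r,q)$-hard graph on $p$ vertices. For every $(k,r,q)$-network $\mathcal N$ there is $c>0$ such that $|\mathcal N(G)-f(G)|\ge cn^p$ for infinitely many graphs $G$.*

*Proof.* Suppose instead that $|\mathcal N(G)-f(G)|=o(n^p)$. Among the hard $p$-vertex graphs in the support, choose $F$ with the most edges, and let $V(F)=[p]$. Take $K$ as in Section 4.3, and define the test function
$$\tau(x)=\chi_F(x)\prod_{j\in[p]}\mathbf 1[x_j\text{ has the label of }j].$$

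*Step 1: the target correlates with $\tau$.* The function $P(w)=f(K[w])$ is the polynomial
$$P(w)=\sum_{F'}\alpha_{F'}\sum_{\phi:F'\to K}\ \prod_{a\in V(F')}w_{\phi(a)},$$
where $\phi$ ranges over homomorphisms. Therefore
$$\partial_{[p]}P^{(p)}(x)=\sum_{|V(F')|=p}\alpha_{F'}\sum_{\pi}\mathbf 1[x\circ\pi\text{ is a homomorphism }F'\to K],$$
where $\pi$ ranges over the bijections $V(F')\to[p]$.

Multiply by $\tau$. Only label-preserving bijections survive. Write each edge indicator as $(1+\sigma)/2$ and expand over the sets $S\subseteq E(\pi F')$. By (4), a term with $S\ne E(F)$ has expectation $O(m^{-1/6})$. A term with $S=E(F)$ occurs only if $\pi F'$ contains $F$. Then $F'$ is hard, so $\pi F'=F$ by the choice of $F$. Hence
$$\mathbb E\big[\tau\,\partial_{[p]}P^{(p)}\big]=\alpha_F\,|\mathrm{Aut}(F)|\,2^{-|E(F)|}\,|\Lambda|^{-p}+O(m^{-1/6}).\tag{6}$$

*Step 2: no expression for the network correlates with $\tau$.* Given an admissible $w$, choose a valid affine piece of the readout. The output is then $a_0+\sum_\rho h(K[w],\rho)$, where $h$ is one of finitely many fixed features of arity zero. For each root type $\theta$, Lemma 3 supplies an expression $R_\theta$ for $h$. Applying (2) once for each root gives $\mathcal N(K[w])=Q(w)$, where
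$$Q=a_0+\sum_{\ell=0}^r\ \sum_{y\in[m]^\ell}w_{y_1}\cdots w_{y_\ell}\,Q_y$$
and each $Q_y$ is a signed sum of $O(1)$ of the $R_\theta$. As $w$ varies, $Q$ ranges over a finite set $\mathcal Q$.

Apply the Leibniz rule to $\partial_{[p]}Q^{(p)}(x)$. It gives $O(1)$ terms, indexed by $\ell$, a set $X\subseteq[p]$ and an injection $\iota:X\to[\ell]$. The set $X$ lists the derivatives that fall on the factors $w_{y_i}$. Each remaining factor equals $1/m$ at $w^\circ$. So the term is the average of
$$\partial_{[p]\setminus X}Q_y^{(p-\ell)}(x_{[p]\setminus X})$$
over the tuples $y$ with $y_{\iota(j)}=x_j$ for all $j\in X$.

Fix $x_X$ and $y$. The displayed function is a signed sum of $O(1)$ narrow functions, for forests of branching depth at most $q$. The function $\tau$ becomes $\chi_{F-X}$ times functions of single coordinates with values in $[-1,1]$. Since $|X|\le r$, we have $\mathrm{tw}_q(F-X)>k$. Lemma 4 gives
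$$\mathbb E\big[\tau\,\partial_{[p]}Q^{(p)}\big]=O(m^{-1/6})\qquad\text{uniformly over }Q\in\mathcal Q.\tag{7}$$

*Step 3: some expression must match the target.* Fix $m$ so large that (6) and (7) force $Q^{(p)}\ne P^{(p)}$ for every $Q\in\mathcal Q$.

Let $w$ be a positive integer vector. Some $Q\in\mathcal Q$ gives the output on $K[tw]$ for infinitely many integers $t$. Along these integers, the Laurent polynomial $t\mapsto Q(tw)-P(tw)$ is $o(t^p)$. So its coefficient of $t^p$ vanishes, which says that $Q^{(p)}(w)=P^{(p)}(w)$.

The rational function $\prod_{Q\in\mathcal Q}(Q^{(p)}-P^{(p)})$ thus vanishes at every positive integer vector, and is identically zero. One of its factors is then identically zero, a contradiction. ∎

The proof differentiates only the expressions $Q$, never the network itself. This is why the updates need not be continuous.

## 5 Characterization of Patterns

### 5.1 Exact Counting

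Theorems 2 and 3 together give our main result.

**Theorem 4.** *For a motif parameter $f$ and integers $k\ge1$ and $r,q\ge0$, the following are equivalent.*

1. *Some $(k,r,q)$-network computes $f$ on all graphs.*
2. *Some plain $(k,r,q)$-network computes $f$ on all graphs.*
3. *Every $F$ in the support of $f$ has a set $X$ of at most $r$ vertices with $\mathrm{tw}_q(F-X)\le k$.*

**Corollary 1.** *Some ReLU network of order $k$ without roots computes $\hom(F,\cdot)$ on all graphs if and only if $\mathrm{pw}(F)\le k$. Some such network counts the subgraphs isomorphic to $H$ if and only if every graph in the spasm of $H$ has pathwidth at most $k$.*

In the introductory example, $\sum_v s_v^3$ counts homomorphisms from the tree with three legs of length two. That tree has pathwidth $2$.

**Corollary 2.** *For all $k,r,q$ there is an unlabelled tree whose homomorphism count no $(k,r,q)$-network computes. For all $k,q$, some tree is counted by a $(k,0,q+1)$-network but by no $(k,0,q)$-network.*

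*Proof.* A tree decomposition of width at most $k$ and branching depth at most $q$ yields a path decomposition with bags of size at most $(q+1)(k+1)$. To see this, list the bags from the root to the first branching node $t$. Then append the path decompositions obtained inductively for its children, with $B_t$ added to every bag.

So easy graphs have pathwidth less than $(q+1)(k+1)+r$. Trees have unbounded pathwidth [10], which proves the first claim.

For a tree $F$, consider the least $q$ with $\mathrm{tw}_q(F)\le k$. It is zero for a single vertex and unbounded over all trees. Adding a leaf to $F$ increases it by at most one, since only one bag needs to be attached. So it takes every nonnegative integer value. ∎

If the labels of a pattern are distinct, its subgraph count equals its homomorphism count. So the same gaps occur for attributed subgraph counts. There is also a gap without labels.

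**Corollary 3.** *Let $S$ be an unlabelled tree on $t\ge2$ vertices. Form $H$ from $t$ copies of $S$ by adding all edges between different copies. The subgraph count of $H$ is determined by $(t^2-t+1)$-WL, but a ReLU network without roots needs order at least $t^2-t+\mathrm{pw}(S)$ to compute it.*

*Proof.* A quotient of $H$ can identify vertices only within a copy. If it does so in every copy, it has at most $t^2-t$ vertices. Otherwise some copy remains a tree. Adding all other vertices to each bag of a width-one decomposition of that tree gives width at most $t^2-t+1$. Now apply Theorem 1.

The complete join of $G_1$ and $G_2$ has pathwidth $\min\{\mathrm{pw}(G_1)+|V(G_2)|,\ \mathrm{pw}(G_2)+|V(G_1)|\}$ [4]. By induction, $\mathrm{pw}(H)=t^2-t+\mathrm{pw}(S)$. Apply Corollary 1. ∎

### 5.2 Approximate Counting

The constant in Theorem 3 depends on the network, so that theorem does not exclude a small relative error. For cores and sum aggregation, a second argument does. It uses product instances like those of Atserias, Grohe and Marx [1].

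**Theorem 5.** *Let $F$ be a core with $\mathrm{tw}_q(F)>k$, and let $\mathcal N$ be a $(k,0,q)$-network whose aggregations are all sums. There are $c>0$ and infinitely many graphs $G$ with $\hom(F,G)>0$ and*
$$\mathcal N(G)/\hom(F,G)\notin[n^{-c},n^c].$$

*Proof.* For $B\subseteq V(F)$, let $I(B)$ consist of the vertices in $B$ and the edges meeting $B$. Put $I=I(V(F))$, and take integers $N_i\ge k+1$ for $i\in I$.

The graph $G_N$ has a vertex $(a,\xi)$, labelled as $a$, for each $a\in V(F)$ and $\xi\in\prod_{i\in I(a)}[N_i]$. Join $(a,\xi)$ to $(a',\xi')$ if $aa'\in E(F)$ and $\xi_{aa'}=\xi'_{aa'}$. Every homomorphism $F\to G_N$ projects to an automorphism of $F$, so
$$\hom(F,G_N)=|\mathrm{Aut}(F)|\prod_{i\in I}N_i.$$

The type $s$ of a tuple now records the underlying vertex of $F$ for each entry and, for each $i$, the equalities among the $i$-coordinates. Let $B_s$ be the set of underlying vertices. The set of types does not depend on $N$. Features are constant on types, because permuting any $[N_i]$ induces an automorphism of $G_N$.

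For $|B|\le k+1$, call a polynomial in $N$ *$(B,q)$-good* if the following holds. Whenever it contains a squarefree monomial $\prod_{i\in M}N_i$ with $M\cap I(B)=\emptyset$, the set $W=M\cap V(F)$ satisfies:

- (i) $M=I(W)\setminus I(B)$;
- (ii) $F[W\cup B]$ has a tree decomposition with root bag $B$, width at most $k$ and branching depth at most $q$.

We claim that every feature whose product updates are nested to depth at most $q$ is described by finitely many tables, as in Lemma 3, with $(B_s,q)$-good entries. Constants are good, and so are linear combinations of good polynomials. This covers inputs, updates with affine pieces, and the restriction of a sum to neighbours. Three cases remain.

*Renaming.* We show that a $(B,q)$-good polynomial is $(B',q)$-good when $B\subseteq B'$ and $|B'|\le k+1$. If $M$ avoids $I(B')$, then (i) for $B$ implies (i) for $B'$. An edge between $W$ and $B'\setminus B$ would lie in $M\cap I(B')$, so there is none. For (ii), put the bag $B'$ above the root.

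*Product.* Consider a product of $(B,q-1)$-good polynomials. The set $M$ is a disjoint union of sets $M_j$ that come from the factors, so (i) holds. The corresponding sets $W_j$ are disjoint. An edge between two of them would lie in two of the $M_j$, so there is none. For (ii), join the decompositions below a new root bag $B$.

*Sum.* Extend a tuple of type $z$, with $B=B_z$, to one of type $s$ by a vertex lying over $a$. The number of such extensions is $\mu=\prod_{i\in I(a)}\mu_i$. Here $\mu_i=1$ if the new $i$-coordinate repeats a specified old one. Otherwise $\mu_i$ is $N_i$ minus the number of distinct old $i$-coordinates. In particular, $\mu_i=N_i$ whenever $i\notin I(B)$.

The new entry is a sum of products $\mu R_s$. A squarefree monomial of $\mu R_s$ that avoids $I(B)$ has
$$M=(I(a)\setminus I(B))\sqcup M',$$
where $M'$ comes from $R_s$ and avoids $I(B\cup\{a\})$. Condition (i) for $M'$ gives (i) for $M$. For (ii), put the bag $B$ above the root bag $B\cup\{a\}$.

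This proves the claim. At the output, $B=\emptyset$. Since $\mathrm{tw}_q(F)>k$, the value $\mathcal N(G_N)$ is always given by one of finitely many polynomials, none of which contains the monomial $\prod_{i\in I}N_i$.

Number the elements of $I$ as $0,1,\dots$ and put $N_i=t^{\Delta^i}$, where the integer $\Delta\ge2$ exceeds the degrees of these polynomials. Distinct monomials become distinct powers of $t$. The target has some degree $e$ in $t$, while each output polynomial is zero or has a different degree. For each large $t$, the ratio therefore has absolute value $O(1/t)$ or $\Omega(t)$. Since $n=O(t^e)$, any positive $c<1/e$ works. ∎

## 6 Theoretical Comparison of Architectures

The table applies Theorem 4 to common architectures, for a connected pattern $F$. The last column is necessary for the named architecture. It is also sufficient for the whole class of $(k,r,q)$-networks.

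| Architecture with ReLU activations | $(k,r,q)$ | Network may depend on $n$ [20, 25] | One network for all $n$ |
|---|---|---|---|
| Message passing with sum, mean, max and a virtual node | $(1,0,0)$ | $F$ is a tree | $F$ is a caterpillar |
| Node-marking subgraph GNN with sum pooling and no messages between subgraphs | $(1,1,0)$ | some $F-v$ is a forest | some $F-v$ is a forest of caterpillars |
| Folklore $k$-GNN with perceptron messages | $(k,0,0)$ | $\mathrm{tw}(F)\le k$ | $\mathrm{pw}(F)\le k$ |

A PPGN [18] with ReLU perceptrons and $L$ matrix-product blocks is a $(2,0,L)$-network, so it can count $F$ only if $\mathrm{tw}_L(F)\le2$. Finite-valued encodings, such as truncated distances or membership in an ego-network, are permitted inputs and change none of these conclusions.

Numbering the vertices does change the answer.

**Theorem 6.** *Suppose that the input also includes an arbitrary bijection $\mathrm{id}:V\to[n]$. Then a plain network of order $k=\mathrm{tw}(F)+1$, with no roots and no product updates, computes $\hom(F,\cdot)$ on all graphs.*

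*Proof.* Follow the proof of Theorem 2 with bags of size at most $k$. It suffices to multiply two integer features $g,h\in[0,n^p]$ of arity at most $k$.

Suppose that $g\le n^{i+1}$, and put $a=\lfloor g/n^i\rfloor$. Exactly $a$ vertices $u$ satisfy $n^i\,\mathrm{id}(u)\le g$. For any feature $e\in[0,n^{2p}]$ of the same arity, integrality gives
$$ae=\sum_u\mathrm{ReLU}\Big(e-\mathrm{ReLU}\big(n^{2p+i}\,\mathrm{id}(u)-n^{2p}g\big)\Big).$$
Lemma 1 supplies the multiplications by powers of $n$. Taking $e=n^ih$ and $e=n^i$, we obtain $an^ih$ and $g'=g-an^i$. Now $gh=an^ih+g'h$, with $0\le g'<n^i$. Performing this step for $i=p-1,\dots,0$ leaves remainder zero. ∎

## 7 Conclusion

We characterized the substructure counts that a fixed piecewise polynomial GNN computes on graphs of all sizes. Order corresponds to the width of a tree decomposition, roots to deleted vertices, and multiplicative layers to branching. For ReLU networks, pathwidth takes the place of treewidth.

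The model does not include softmax attention, layer normalization, general smooth activations, or means over learned subsets. Our relative-error bound is limited to cores and sum aggregation. Extending either result to these settings remains open.

## References

[1] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.

[2] P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

[3] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332.

[4] H. Bodlaender, R. Möhring. The pathwidth and treewidth of cographs. *SIAM J. Discrete Math.*, 1993.

[5] Z. Chen, L. Chen, S. Villar, J. Bruna. Can graph neural networks count substructures? *NeurIPS*, 2020.

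[6] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[7] H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

[8] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.

[9] P. Dwivedi, B. Pago, T. Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. arXiv:2601.09343.

[10] J. Ellis, I. Sudborough, J. Turner. The vertex separation and search number of a graph. *Inform. and Comput.*, 1994.

[11] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.

[12] M. Grohe. The descriptive complexity of graph neural networks. *LICS*, 2023.

[13] M. Grohe, E. Rosenbluth. Are targeted messages more effective? *LICS*, 2024.

[14] S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv preprint, 2023.

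[15] B. Komarath, A. Pandey, C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica*, 2023.

[16] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[17] M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. *ICLR*, 2024.

[18] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.

[19] C. Morris et al. Future directions in the theory of graph machine learning. arXiv:2402.02287.

[20] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. *STACS*, 2024.

[21] N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 1997.

[22] E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. *IJCAI*, 2023.

[23] S. Roy, S. Das, B. Maity, A. Kumar, A. Dasgupta. Local fragments, global gains: Subgraph counting using graph neural networks. arXiv:2305.19659.

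[24] M. Sälzer, P. Bergsträßer, A. W. Lin. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393.

[25] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.
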